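# Inference from Unsuccessful Trials: A Quasipolynomial Analysis of Logic Sampling

Claude

*Autonomous unpublished manuscript*

Logic sampling answers a query on a belief network by waiting for trials that reproduce the findings. Chavez and Cooper [1] bounded the length of that wait in advance. With $m$ findings their bounds are in general exponential in $m$, and exponentially far apart. We show that successful trials can be dispensed with whenever each node reaches a bounded number of observable nodes. In-degree, depth, and the complexity of the hidden nodes are unrestricted. From $\exp(s\cdot\mathrm{polylog}\,m)$ trials that reuse one another's random numbers, we obtain the probability of every set of findings to within a factor $e^{m/s}$, provided that the observable nodes have no extreme probabilities. From as many ordinary trials, with no such proviso and no knowledge of the graph, we obtain posterior probabilities that are accurate at all but an expected $O(1/s)$ fraction of the stages of any examination of a new case. The exponent is optimal up to the polylogarithmic factor. The bounds count trials; they do not bound the arithmetic that follows.

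## 1.0 Introduction

Probabilistic inference in belief networks is NP-hard, whether exact [2] or approximate [3]. Simulation algorithms are therefore judged by the number of trials they need. Logic sampling [4] needs about $1/p$ trials for each success, where $p=P(F)$ is the prior probability of the findings $F$. Likelihood weighting [5, 6] and the bounded-variance algorithm [7] need fewer, but still exponentially many in the number of findings. Importance sampling in general needs a sample exponential in the divergence between target and proposal [8].

Chavez and Cooper wanted to know the cost before paying it. They bracketed $p$ between products of the smallest and of the largest table entries. They also observed that methods based on sample estimates cannot warn us against a hopeless simulation, since those methods need successful trials. This leaves two questions. Can a short run with no successes tell us how small $p$ is? Can it tell us the posterior probabilities themselves?

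Divide the nodes into $m$ binary *observable* nodes and any number of *hidden* nodes. A node *reaches* an observable node if a directed path of positive length leads from the first to the second with only hidden nodes in its interior. A network has *reach* $\Delta$ if no node reaches more than $\Delta$ observable nodes. Some such restriction is needed, because one hidden parent of all the observable nodes can produce any distribution. The restriction does not make a network small. A network with a binary hidden cause for every pair of observable nodes has reach 2, and each observable node has a table with $2^{m-1}$ rows.

For every fixed $\Delta$, we answer both questions with quasipolynomially many trials. Theorem 1 determines $\log P(F)$ to within $o(m)$, for all $F$ at once, from trials that exchange random numbers. Theorem 2 uses unmodified logic sampling and meets the interval-error criterion of [1] on typical queries. Theorem 3 shows that the trade-off between trials and error is nearly optimal in both results. Theorem 4 shows that ordinary trials cannot achieve Theorem 1, so that for them the observation of Chavez and Cooper stands.

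## 2.0 Methods and Procedures

### 2.1 Networks and trials

Fix $\Delta$. Constants in $O(\cdot)$ depend only on $\Delta$, logarithms are natural, and $m\ge3$. Let $Y_1,\dots,Y_m$ be the observable nodes in graphical order, with joint distribution $P(y)$. Each hidden node, discrete or continuous, is simulated as a function of its parents and of its own independent random *seed*.

An *ordinary trial* is one independent pass of logic sampling, of which we record only the observable nodes.

A *recombined trial* clamps the observable nodes at a chosen $y\in\{0,1\}^m$, simulates the hidden nodes from seeds $x$, and records the $m$ numbers
$$\theta_j(y,x)=P(Y_j=y_j\mid\text{parents of }Y_j).$$
Each seed may be fresh or may repeat any earlier draw for the same node. With fresh seeds, this is a trial of likelihood weighting. A procedure using recombined trials knows the graph, but it learns about the tables only through trials, and it never inspects a seed.

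We have $P(y)=E\prod_j\theta_j(y,x)$. Define
$$P^*(y)=E\prod_j\max\{\theta_j(y,x),1/m\}.$$
Summing over $y_m,\dots,y_1$ in turn gives
$$P(y)\le P^*(y),\qquad \sum_yP^*(y)\le(1+1/m)^m\le e. \tag{1}$$
Given $1\le s\le m$, our first aim is to find numbers $\hat Z(y)$ such that
$$|\log\hat Z(y)-\log P^*(y)|\le m/s\quad\text{for all }y. \tag{2}$$

For each nonempty $e\subseteq[m]$ with $|e|\le\Delta$, let the *variable* $x_e$ consist of the seeds of the hidden nodes that reach exactly $\{Y_j:j\in e\}$. We also put in $x_e$ a uniform number $\xi_e\in[0,1]$, which the procedure draws itself and can read. The variables are independent. We say that $j$ *reads* $x_e$ if $j\in e$, and we write $V_I=\{e:e\supseteq I\}$. A function is *known* if the procedure can evaluate it without trials.

A *system* of level $k$ and width $H$ consists of the following:

- For each $k$-element set $I\subseteq[m]$, a *component* $R_I$. This is a function of the variables in $V_I$ with values in $\{0,1\}^H$, and evaluating it may require trials.
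- For each $j$ and $y$, a *weight* $w_j^y$. This is a known function of the strings $R_I$ with $j\in I$ and of the numbers $\xi_e$ with $j\in e$ and $|e|<k$. It takes values in $[1/m,1]$ for all possible strings.

The *value* of the system is $Z(y)=E\prod_jw_j^y$. Note that $w_j^y$ depends only on variables read by $j$. At level $\Delta+1$ every $V_I$ is empty and the components are constants. After one evaluation of each, all the values $Z(y)$ can be computed without trials.

The network gives a system of level 1. Let $A_j$ be the set of observable nodes that reach $Y_j$. Then $\theta_j$ depends on $y$ only through $y_j$ and $A_j$, and $\sum_j|A_j|\le\Delta m$. At most $m/(4s\log m)$ indices have $|A_j|>4\Delta s\log m$; give these weight 1 and a constant component. For every other $j$, let $w_j^y$ be $\max\{\theta_j,1/m\}$ rounded up to a multiple of $1/(4m^2)$. Let $R_{\{j\}}$ be the table of these numbers over all values of $y_j$ and $A_j$. The width and the number of trials per evaluation are both $\exp O(s\log m)$, and
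$$|\log Z(y)-\log P^*(y)|\le \frac m{4s}+\frac14\le\frac m{2s}. \tag{3}$$
We shall raise the level one step at a time while nearly preserving the value.

### 2.2 Replacing components

Fix a system of level $k\le\Delta$. Put $d=\Delta^2$, and fix a coloring of $[m]$ with the colors $0,1,\dots,d$. A $k$-element set $I$ is *active* if all its members have color 0. A variable $x_e$ is *open* for an active set $I$ if the members of $e$ with color 0 are exactly those of $I$. Let $\operatorname{miss}(e)\subseteq[d]$ be the set of nonzero colors absent from $e$.

A *cube* for $I$ is a family of points $x^\omega$, indexed by $\omega\subseteq[d]$, and drawn as follows. Each open variable has independent copies $x_e^{(\sigma)}$, one for each $\sigma\subseteq\operatorname{miss}(e)$. The point $x^\omega$ uses the copy $\sigma=\omega\cap\operatorname{miss}(e)$. Every other variable is drawn once and shared by all the points. In particular, each point has its own copy of $x_I$. For a function $r$, define
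$$B_I(r)=E\prod_{\omega\subseteq[d]}r(x^\omega). \tag{4}$$

We use Finner's inequality [9] in this form. Let $\beta_1,\dots,\beta_h$ be nonnegative functions of independent variables, with each variable an argument of at most $q$ of them. Then
$$E\prod_i\beta_i^{1/q}\le\prod_i(E\beta_i)^{1/q}. \tag{5}$$

Our first lemma says that errors on disjoint sets of indices multiply.

**LEMMA 1.**

Let $D\subseteq[m]$, and let $I_1,\dots,I_h$ be active sets for which the sets $J_i=I_i\setminus D$ are nonempty and pairwise disjoint. Let $r_i$ be a function of the variables read by members of $J_i$. For each $j$ outside $D\cup J_1\cup\dots\cup J_h$, let $g_j$ be a function of the variables read by $j$. If all these functions take values in $[-1,1]$, then
$$\Big|E\prod_ir_i\prod_jg_j\Big|\le\prod_iB_{I_i}(r_i)^{1/2^d}.$$

**Proof.** Condition on all variables that are open for none of the $I_i$. Each remaining variable is open for exactly one $I_i$. Since $J_i$ is disjoint from every other $I_{i'}$, the function $r_i$ now depends only on the variables open for $I_i$. Each $g_j$ with $j$ of color 0 is now a constant, which we discard.

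Put $r=\prod_i r_i$, and let $G_b$ be the product of the $g_j$ with $j$ of color $b$. We claim that, for $1\le c\le d$, the conditional expectations satisfy
$$\Big|E\,r\prod_{b=1}^dG_b\Big|^{2^c}\le E\prod_{\omega\subseteq[c]}\Big(r(x^\omega)\prod_{b>c}G_b(x^\omega)\Big), \tag{6}$$
where all the remaining variables are copied as in a cube. For $c=0$ the two sides agree up to sign. To pass from $c-1$ to $c$, note that the factors $G_c$ depend only on copies of variables with $c\notin\operatorname{miss}(e)$. Place those copies in an outer expectation, bound the factors $G_c$ by 1, and apply the Cauchy–Schwarz inequality. Expanding the square duplicates every other copy and gives (6).

At $c=d$ the right side is $\prod_i\beta_i$, where $\beta_i$ is the conditional cube average of $r_i$. Each $\beta_i$ is the expectation of a square, so $\beta_i\ge0$, and $E\beta_i=B_{I_i}(r_i)$. Each conditioned variable is an argument of at most $\Delta\le2^d$ of the $\beta_i$. Take $2^d$th roots, remove the conditioning, and apply (5). Q.E.D.

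Now suppose that each active component $R_I$ has a *substitute* $R'_I$, another function of the variables in $V_I$ with values in $\{0,1\}^H$. For a family $\mathcal A$ of active sets, let $w_j^{y,\mathcal A}$ be the weight obtained by using $R'_I$ in place of $R_I$ for every $I\in\mathcal A$.

A *test* consists of an active set $I$, a nonempty $J\subseteq I$, a vector $y$, and a family $\mathcal A$ not containing $I$. Its *residual* is
$$r=\prod_{j\in J}w_j^{y,\mathcal A}-\prod_{j\in J}w_j^{y,\mathcal A\cup\{I\}}. \tag{7}$$
The substitutes are *$\varepsilon$-regular* if $B_I(r)\le\varepsilon$ for every test. For an integer $h\ge1$, to be chosen later, we take
$$\varepsilon=m^{-2^dm/h}. \tag{8}$$
The value $Z(y)$ may be far smaller than $\varepsilon$. Regular substitutes nevertheless preserve it approximately.

**LEMMA 2.**

Replacing all active components by $\varepsilon$-regular substitutes changes each $\log Z(y)$ by at most $4\Delta^2h\log m$.

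**Proof.** Fix $y$, and put $Z_D(\mathcal A)=E\prod_{j\notin D}w_j^{y,\mathcal A}$. The bounds on the weights give
$$m^{-m}\le Z_D(\mathcal A)\le Z_{D\cup J}(\mathcal A)\le m^{|J|}Z_D(\mathcal A). \tag{9}$$
Let $\Lambda=(4m^{2\Delta})^h$. We prove by induction on $v$ that
$$Z_D(\mathcal A)\le\Lambda^vZ_D(\mathcal B)\quad\text{if }|I\setminus D|\le v\text{ for all }I\in\mathcal A\triangle\mathcal B. \tag{10}$$
A set $I\subseteq D$ has no effect on $Z_D$. That settles $v=0$, and it lets us assume for $v\ge1$ that no member of $\mathcal A\triangle\mathcal B$ lies in $D$.

Expand $Z_D(\mathcal A)$ into a sum by visiting the sets $I\in\mathcal A\triangle\mathcal B$ in a fixed order. Each term carries a list of *marked* sets, initially empty. If a term has fewer than $h$ marks, and $I\setminus D$ meets none of its marked sets, split it by the identity
$$(I\text{ as in }\mathcal A)=(I\text{ as in }\mathcal B)+\big[(I\text{ as in }\mathcal A)-(I\text{ as in }\mathcal B)\big],$$
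and mark $I$ in the bracketed term. Otherwise leave $I$ as in $\mathcal A$. A final term is determined by its marks, so there are at most $(2m^\Delta)^h$ final terms.

Consider a term with $h$ marks $I_1,\dots,I_h$. The sets $I_i\setminus D$ are disjoint, so each weight outside $D$ involves at most one marked component. The term therefore has the form in Lemma 1, with each $r_i$ equal, up to sign, to the residual of a test. Its absolute value is at most $\varepsilon^{h/2^d}=m^{-m}\le Z_D(\mathcal B)$.

Consider a term with fewer than $h$ marks. Let $J$ be the union of the sets $I\setminus D$ over its marks, so that $|J|\le\Delta h$. The term is a signed sum of at most $2^h$ quantities $Z_D(\mathcal C)$, and in each of them every member of $\mathcal C\triangle\mathcal B$ meets $J$. By (9) and the inductive hypothesis,
$$Z_D(\mathcal C)\le Z_{D\cup J}(\mathcal C)\le\Lambda^{v-1}Z_{D\cup J}(\mathcal B)\le\Lambda^{v-1}m^{\Delta h}Z_D(\mathcal B).$$

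Summing over the terms proves (10). Apply (10) in both directions to the empty family and the family of all active sets, with $D=\emptyset$ and $v=\Delta$. Q.E.D.

### 2.3 Finding simple substitutes

We want substitutes that are built from functions of fewer variables. A *probe* of a component is obtained by fixing all variables outside some set, called the *support* of the probe, at stored values. For an active set $I$ and a color $b\in[d]$, let
$$U_{I,b}=\{e\supsetneq I:\ e\setminus I\text{ has a member of color }0\text{ or }b\}.$$
Put $M=mH/\varepsilon$.

**LEMMA 3.**

With $M^{O(1)}$ evaluations of components, we can construct substitutes that are $\varepsilon$-regular with probability at least $1-2/m$. In every run, each $R'_I$ is a known function of $\xi_I$ and of $M^{O(1)}$ probes of components. Each of these probes has its support inside some $V_{I\cup\{j\}}$ with $j\notin I$, or inside some $U_{I,b}$.

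**Proof.** For each active $I$ we keep a score $S_I(z,x)$, where $z\in\{0,1\}^H$, that depends on $x$ only through the variables with $e\supsetneq I$. Let $\kappa_I(z\mid x)$ be the distribution proportional to $\exp S_I(z,x)$. The substitute $R'_I(x)$ uses $\xi_I$ to draw from $\kappa_I(\cdot\mid x)$. All scores start at 0. We repeat the next two steps at most $T=\lceil8m^{\Delta+1}H/\varepsilon^2\rceil$ times.

*Estimation.* For each active set, draw $M^{O(1)}$ independent cubes, and evaluate all components and current substitutes at their points. These values give an empirical estimate of $B_I(r)$ for every test. There are $\exp(m^{O(1)})$ tests. By Hoeffding's inequality, all the estimates are within $\varepsilon/4$, except with probability $1/(mT)$. If no estimate exceeds $3\varepsilon/4$, stop.

*Update.* Otherwise take the first test $(I,J,y,\mathcal A)$ whose estimate exceeds $3\varepsilon/4$, and let $r$ be its residual. Let $W(z,x)$ be $\prod_{j\in J}w_j^{y,\mathcal A}$ with $z$ in place of the value of $R_I$. Then $W$ does not depend on $x_I$, and
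$$r(x)=W(R_I(x),x)-W(R'_I(x),x).$$
Draw and store part of a cube for $I$: the variables outside $V_I$, and the copies with $\sigma\ne\emptyset$ of the open variables. Any assignment $x$ to $V_I$ completes this part to a cube $(x^\omega)$. Put
$$\gamma(z,x)=W(z,x^\emptyset)\prod_{\omega\ne\emptyset}r(x^\omega), \tag{11}$$
and add $\eta\gamma$ to $S_I$, where $\eta=\varepsilon/2$. The substitutes inside (11) remain those in force just before this update. We have $|\gamma|\le1$. Also $\gamma$ does not depend on $x_I$, because every point with $\omega\neq\emptyset$ uses a stored copy of $x_I$.

*Termination.* The quantity
$$\Phi=\sum_{I\text{ active}}E\big[-\log\kappa_I(R_I(x)\mid x)\big]$$
is nonnegative, and initially at most $m^\Delta H$. Hoeffding's lemma gives $\log E_\kappa e^{\eta\gamma}\le\eta E_\kappa\gamma+\eta^2/2$. An update therefore lowers $\Phi$ by at least
$$\eta\,E\big[\gamma(R_I(x),x)-\gamma(R'_I(x),x)\big]-\eta^2/2.$$
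Averaged over the stored part of the cube, the expectation here equals $B_I(r)$. If the estimates were accurate, then $B_I(r)\ge\varepsilon/2$, and the expected decrease is at least $\varepsilon^2/8$.

It follows that the expected number of updates made before we stop, or before an estimate is first inaccurate, is at most $8m^\Delta H/\varepsilon^2\le T/m$. By Markov's inequality that number reaches $T$ with probability at most $1/m$. Some estimate is inaccurate with probability at most $1/m$. In all other cases we stop with $\varepsilon$-regular substitutes.

*Supports.* An update at $I$ introduces $2^d$ maps $x\mapsto x^\omega$. Such a map keeps the variables in
$$K(I,\omega)=\{e\supseteq I:\ e\text{ has more than }k\text{ members of color 0, or contains every color in }\omega\},$$
and overwrites the others with stored values. To compute $S_I$, we apply these maps to $x$ and evaluate components and earlier substitutes at the resulting points. Every number $\xi_e$ needed directly by a weight or substitute at those points is a stored number. Unwinding the recursion, $S_I$ is a known function of probes
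$$R_{I'}(\rho_n\circ\dots\circ\rho_1(x)), \tag{12}$$
where each $\rho_i$ is one of at most $2^dT$ maps.

The first map $\rho_1$ comes from an update at $I$. If its $\omega$ is nonempty, the support lies in $K(I,\omega)\subseteq U_{I,b}$ for any $b\in\omega$. If its $\omega$ is empty, the probe arose from the factor $W$ in (11). That factor calls only components and substitutes of sets $I''\ne I$, so the support lies in $V_{I\cup I''}$.

*Number of probes.* A map in (12) can be deleted if everything it writes is overwritten later. After all such deletions, the intersection of the kept sets of $\rho_i,\dots,\rho_n$ shrinks strictly as $i$ decreases. Extend the definition of $K(I,\omega)$ to sets $I$ of any size. Then
$$K(I,\omega)\cap K(I',\omega')=K(I\cup I',\omega\cup\omega'),$$
and $K(I,\omega)$ is empty when $|I|>\Delta$. Each strict decrease enlarges one of the two unions, so at most $\Delta+d+1$ maps remain. There are thus $M^{O(1)}$ distinct probes. The same count bounds the cost of evaluating the substitutes during estimation. Q.E.D.

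### 2.4 Eliminating the hidden nodes

Repeating Lemma 3 with enough colorings confines each probe to variables that share one further reader.

**LEMMA 4.**

Let $k\le\Delta<m$. With $M^{O(\log m)}$ evaluations of components, we can convert a system of level $k$ into a system of level $k+1$ and width $M^{O(\log m)}$. Each new component can be evaluated by $M^{O(\log m)}$ evaluations of old ones. With probability $1-O((\log m)/m)$, every $\log Z(y)$ changes by $O(h\log^2m)$.

**Proof.** Consider a $k$-element set $I$ and a disjoint set $\Gamma$ of at most $d$ indices. With probability at least $(d+1)^{-\Delta-d}$, a random coloring makes $I$ active and gives the members of $\Gamma$ distinct nonzero colors. There are $m^{O(1)}$ such pairs, so some list of $O(\log m)$ colorings serves them all. Fix such a list.

Perform one round for each coloring: apply Lemma 3, and replace the active components by their substitutes. The level and width stay the same. Lemmas 2 and 3 give the stated error and probability.

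We claim that after $t$ rounds the component of $I$ is a known function of $\xi_I$ and of $M^{O(t)}$ probes of the original components. Moreover, each of these probes has a support $K\subseteq V_I$ for which one of the following holds:

(a) $K\subseteq V_{I\cup\{j\}}$ for some $j\notin I$.

(b) For every past round in which $I$ was active, $K$ lies in one of that round's sets $U_{I,b}$.

Initially (b) holds vacuously. In a new round, Lemma 3 expresses an active component through probes of current components $R_{I'}$. Each such probe fixes $\xi_{I'}$, since its support contains no $k$-element set. It is therefore a known function of probes of the originals, whose supports are intersections of a new support with an old one. If $I'\ne I$, such an intersection lies in $V_{I\cup I'}$, and (a) holds. If $I'=I$, then (a) or (b) follows from Lemma 3 and the inductive hypothesis. This proves the claim, and also bounds the cost of all the rounds.

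After the last round, (a) must hold. Suppose that it fails for some $K$. Choose $e_0\in K$, and for each $j\in e_0\setminus I$ choose $e_j\in K$ with $j\notin e_j$. Let $\Gamma$ be the union of the chosen sets, with $I$ removed. Then $|\Gamma|\le\Delta(\Delta-1)\le d$. In the round that serves $I$ and $\Gamma$, property (b) gives a color $b$ that occurs in each of the chosen sets. Only one member $j$ of $\Gamma$ has that color. So $j$ belongs both to $e_0\setminus I$ and to $e_j$, a contradiction.

Assign each probe used by $I$ to a set $I\cup\{j\}$ as in (a). The new component of a $(k+1)$-element set is the list of all probes assigned to it, padded to a common width. Each weight $w_j^y$ is now a known function of the new components whose sets contain $j$, and of the $\xi_e$ with $j\in e$ and $|e|\le k$. This regrouping leaves the value unchanged. Q.E.D.

Take $h=\lfloor cm/(s\log^2m)\rfloor$ for a small constant $c$, and apply Lemma 4 $\Delta$ times to the system of Section 2.1. The accumulated error is at most $m/(2s)$, which together with (3) gives (2). For large $m$, the probability of failure is at most $1/4$.

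At level 1, equation (8) gives $\log M=O(s\log^3m)$. Each level multiplies $\log M$ by $O(\log m)$, and multiplies the cost of evaluating a component by $M^{O(\log m)}$. The total number of trials, in every run, is thus at most
$$N(s)=\exp O\big(s\,(\log m)^{\Delta+3}\big). \tag{13}$$

If $h=0$, or if $m$ is bounded by a constant, then (13) allows $m^{O(m)}$ trials. In that case we round as in Section 2.1, omit no index, and average the product of the weights directly for each $y$. The average is within a factor 2 of its mean, so the error is at most $\log2+1/4<1\le m/s$.

We have established our first main result.

**THEOREM 1.**

For every network of reach $\Delta$ and every $1\le s\le m$, there is a procedure, depending only on $s$ and the graph, that uses $N(s)$ recombined trials and satisfies (2) with probability at least $3/4$. If every conditional probability of an observable node is at least $1/m$, then $P^*=P$. In that case the numbers $\hat p(F)=\sum_{y\text{ consistent with }F}\hat Z(y)$ satisfy
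$$e^{-m/s}\,\hat p(F)\le P(F)\le e^{m/s}\,\hat p(F)\quad\text{for every set of findings }F. \tag{14}$$

Taking medians of $\hat Z(y)$ over independent runs makes the probability of failure exponentially small in the number of runs. When $\log(1/P(F))$ is of order $m$, the choice $s=\log m$ predicts the logarithm of the cost of logic sampling to within a factor $1+o(1)$.

### 2.5 Posterior probabilities from ordinary trials

Theorem 1 also shows that every network of reach $\Delta$ has a short approximate description. We now use that fact with no recombined trials at all.

The procedure sees the network only through the sets $A_j$ and the rounded results of its trials. Run it on uniformly random sets $A_j\subseteq[m]$ and uniformly random results, and normalize its output to a distribution $q$ on $\{0,1\}^m$. Let $\Pi$ be the law of $q$. It depends only on $m$, $\Delta$, and $s$.

Fix any network of reach $\Delta$; extreme probabilities are allowed. Couple the artificial run to a true run by giving both the same internal random numbers. The random inputs coincide with the true ones with probability at least $2^{-m^2}(4m^2)^{-mN(s)}$, however the true run turns out. By Theorem 1 and (1), there is therefore an integer $N$, again of the form (13), for which
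$$\Pi\big\{q:\ q(y)\ge e^{-2m/s-1}P(y)\text{ for all }y\big\}\ge e^{-N}. \tag{15}$$

Let $y^1,\dots,y^N$ be ordinary trials. Following Yang and Barron [10], define
$$Q(y^1,\dots,y^N)=\int\prod_iq(y^i)\,d\Pi(q),\qquad \hat P=\frac1N\sum_{i=1}^NQ(\,\cdot\mid y^1,\dots,y^{i-1}).$$
By (15), $Q(y^1,\dots,y^N)\ge e^{-N(2m/s+2)}\prod_iP(y^i)$. The chain rule and convexity of the Kullback–Leibler divergence now give
$$E\,\mathrm{KL}(P\,\|\,\hat P)\le 2m/s+2\le4m/s. \tag{16}$$

An *examination* of a new case drawn from $P$ reveals the observable nodes one at a time. The choice of the next node may depend on the values revealed so far, on the network, and on $\hat P$. At stage $t$, let $\mu_t$ be the posterior probability that the next node equals 1, given the findings so far. Let $\hat\mu_t$ be the same probability under $\hat P$. The chain rule splits $\mathrm{KL}(P\|\hat P)$ over the $m$ stages, and Pinsker's inequality gives
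$$\sum_t2E(\hat\mu_t-\mu_t)^2\le4m/s.$$
Markov's inequality yields our second main result.

**THEOREM 2.**

For $1\le s\le m$, there is a rule depending only on $m$, $\Delta$, and $s$ that turns $\exp O(s(\log m)^{\Delta+3})$ ordinary trials of any network of reach $\Delta$ into a distribution $\hat P$ satisfying (16). In every examination, the expected number of stages with $|\hat\mu_t-\mu_t|>\alpha$ is at most $2m/(s\alpha^2)$.

In particular, take $s=2/[(1-\delta)\alpha^2]$, provided that this is at most $m$. A uniformly chosen stage then meets the criterion
$$P(|\hat\mu_t-\mu_t|\le\alpha)\ge\delta$$
of [1]. For fixed $\alpha$ and $\delta$ the number of trials is quasipolynomial in $m$, and it does not involve $p$.

The theorem also bears on all the posterior probabilities together. Reveal any fixed set of nodes, and then keep revealing any observable node whose estimated posterior is wrong by more than $\alpha$. After at most $2m/(s\alpha^2)$ additional findings on average, the estimate for every remaining observable node is within $\alpha$.

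### 2.6 Lower bounds

Let $240\le s\le m$ and $a=\lfloor s/60\rfloor-1\ge3$. Form $n=\lfloor m/(a+1)\rfloor\ge30m/s$ blocks of observable nodes, each made of $a$ fair coins and one child of those coins. Any remaining nodes are isolated fair coins. Choose the entry in each row of each child's table independently and uniformly from $\{0.1,0.9\}$. The network has reach 1.

A trial of either kind involves one row of each table, and we may reveal that row outright. After at most $2^{a-1}$ trials, at least half of each table is unseen, and the unseen entries are still independent and uniform.

In a new case, each child falls in an unseen row with probability at least $1/2$. By Pinsker's inequality, any prediction for such a row has expected divergence at least $2(0.4)^2$. The chain rule then gives $E\,\mathrm{KL}(P\|\hat P)\ge0.16n>4m/s$.

Next, suppose that a procedure achieves (14) with probability $\tau$. Complete the unseen entries in two independent ways. By Jensen's inequality, its output is correct for both completions with probability at least $\tau^2$. The completions agree on a given block with probability at most $1/16$. So, with probability at least $7/8$, they differ on at least $n/2$ blocks. In that case some $y$ has probabilities in a ratio of at least $9^{n/2}>e^{2m/s}$, and no output is correct for both. Hence $\tau^2\le1/8$.

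**THEOREM 3.**

For $240\le s\le m$, any procedure that achieves (14) with probability $3/4$, or that achieves (16), on all networks of reach 1 with probabilities in $[0.1,0.9]$ needs more than $2^{s/60-3}$ trials.

Thus arbitrary hidden structure of bounded reach costs only a polylogarithmic factor in the exponent, beyond what these fully observable networks already cost.

Finally, we ask whether ordinary trials could achieve (14). Gallager [11] showed that, for some $c>0$ and infinitely many $m$, there is a binary matrix with $m$ columns and $m/2$ rows of weight 6 whose null space $\mathcal K$ has no nonzero word of weight below $cm$. Take one hidden fair coin for each row. Let $Y_j$ be the parity of the coins whose rows contain $j$, flipped with probability $(1-\lambda)/2$. This network has reach 6.

The expectation of $(-1)^{v\cdot Y}$ is $\lambda^{|v|}$ for $v\in\mathcal K$, and 0 otherwise. With $G(t)=\sum_{0\ne v\in\mathcal K}t^{|v|}$, Fourier inversion and Parseval's identity give
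$$2^mP(0,\dots,0)=1+G(\lambda),\qquad\chi^2(P\,\|\,\text{uniform})=G(\lambda^2).$$
Choose $t_0$ with $G(t_0)=1$. Since $|\mathcal K|\ge2^{m/2}$, we have $t_0\le3/4$ for large $m$. For $\lambda=t_0^{2/3}$,
$$G(\lambda)\ge(4/3)^{cm/3},\qquad G(\lambda^2)\le(3/4)^{cm/3}.$$
The network with $\lambda=0$ has the same graph and is uniform. The two networks give the all-zero findings exponentially different probabilities. Yet the laws of $N$ ordinary trials differ by at most $\sqrt{NG(\lambda^2)/2}$ in total variation.

**THEOREM 4.**

There is a constant $c'>0$ such that, for infinitely many $m$, estimating $\log P(F)$ to within $c'm$ with probability $3/4$ requires $e^{c'm}$ ordinary trials. This holds for one fixed $F$, on a known graph of reach 6, with all conditional probabilities at least $0.08$.

### 2.7 Relation to earlier analyses

Other workers have recombined samples to reduce variance, in AND/OR importance sampling [12], tensor Monte Carlo [13], and product-form estimators [14]. Averaging over all combinations requires each factor on a full grid of its arguments, which is exponential in the in-degree. Sample bounds for learning belief networks, with or without hidden nodes, likewise grow with the number of parameters [15]. For a network with small tables, a bound like Theorem 2 follows from such a count. Our bound does not depend on the tables at all.

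Functions of independent variables in which each variable is used at most $\Delta$ times are called read-$\Delta$ families. Their known tail bounds [16, 17] are one-sided and lose a factor $\Delta$ in the exponent, whereas (14) determines the exponent. The nearest precedent for Theorem 1 is the work of Jain, Koehler, and Mossel [18]. They estimate a free energy from a small sample by means of the weak regularity lemma [19]. Their models are dense Markov random fields of bounded order, while our factors have unbounded order.

## 3.0 Discussion

On networks of bounded reach, the probability of the findings need not govern the number of trials. A quasipolynomial run determines the exponential order of every $P(F)$, if its trials share random numbers. An ordinary run of similar length determines most of the posterior probabilities met in a typical case, although the findings of that case may have no realistic chance of appearing in it. Up to polylogarithmic factors, the logarithm of the number of trials times the error in log probability is $m$.

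The results have three limits. First, they count only trials, which is the relevant cost when the mechanisms are expensive simulators, experiments, or recorded cases. Our arithmetic is not efficient, and some such loss is unavoidable. Represent each clause of a formula by an observable node that reports its truth with error $1/m$. The gap version of 3-satisfiability with five occurrences per variable [20] then makes (14) NP-hard, even for explicit networks.

Second, Theorem 2 must allow exceptional stages. One block of Section 2.6 with $a=m-1$ has a single node that cannot be predicted without exponentially many trials.

Third, the constants grow rapidly with $\Delta$. We do not know whether polynomially many trials suffice for fixed $s$, or how fast $\Delta$ may grow with $m$ before exponentially many are needed.

## 4.0 Acknowledgments

Several ingredients are borrowed. Cube averages and descent through levels come from multiparty communication complexity [21] and hypergraph regularity [22]. Viola and Wigderson [23] used the multiplicativity of such averages to prove XOR lemmas. The potential argument in Lemma 3 follows the boosting proof of regularity in [24]. The coloring argument in Lemma 4 is the standard passage from perfect hash families to parent-identifying codes [25].

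## 5.0 References

1. R. M. Chavez and G. F. Cooper. A randomized approximation analysis of logic sampling. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, 1990.

2. G. F. Cooper. The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence* 42, 1990.

3. P. Dagum and M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence* 60, 1993.

4. M. Henrion. Propagating uncertainty in Bayesian networks by probabilistic logic sampling. In *Uncertainty in Artificial Intelligence 2*, 1988.

5. R. Fung and K.-C. Chang. Weighing and integrating evidence for stochastic simulation in Bayesian networks. In *Uncertainty in Artificial Intelligence 5*, 1990.

6. R. D. Shachter and M. A. Peot. Simulation approaches to general probabilistic inference on belief networks. In *Uncertainty in Artificial Intelligence 5*, 1990.

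7. P. Dagum and M. Luby. An optimal approximation algorithm for Bayesian inference. *Artificial Intelligence* 93, 1997.

8. S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability* 28, 2018.

9. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20, 1992.

10. Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27, 1999.

11. R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

12. V. Gogate and R. Dechter. AND/OR importance sampling. arXiv:1206.3232.

13. L. Aitchison. Tensor Monte Carlo: Particle methods for the GPU era. arXiv:1806.08593.

14. J. Kuntz, F. R. Crucinio, and A. M. Johansen. Product-form estimators: Exploiting independence to scale up Monte Carlo. arXiv:2102.11575.

15. S. Dasgupta. The sample complexity of learning fixed-structure Bayesian networks. *Machine Learning* 29, 1997.

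16. D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures and Algorithms* 47, 2015.

17. M. Saks, A. Srinivasan, and R. Valieva. Concentration from product moments via an additional element of randomness. arXiv:2608.04125.

18. V. Jain, F. Koehler, and E. Mossel. The vertex sample complexity of free energy is polynomial. arXiv:1802.06129.

19. A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

20. U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM* 45, 1998.

21. L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences* 45, 1992.

22. W. T. Gowers. Hypergraph regularity and the multidimensional Szemerédi theorem. *Annals of Mathematics* 166, 2007.

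23. E. Viola and A. Wigderson. Norms, XOR lemmas, and lower bounds for polynomials and protocols. *Theory of Computing* 4, 2008.

24. L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proceedings of the IEEE Conference on Computational Complexity*, 2009.

25. J. N. Staddon, D. R. Stinson, and R. Wei. Combinatorial properties of frameproof and traceability codes. *IEEE Transactions on Information Theory* 47, 2001.
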